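# Cumulant Estimation without Spectral Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In cryo-electron microscopy, each image has its own noise power spectrum, which one would like to know in order to whiten the image. We determine what is lost when these spectra are unknown and unrelated. Independent copies of a bounded random signal are observed in Gaussian noise with independent Fourier coefficients, and the goal is a joint cumulant of the signal's coefficients. Suppose the spectra have dynamic range $\kappa$ and the number $n$ of signals is large but polynomial in the noise level. Relative to an estimator that knows every spectrum, the optimal worst-case squared error then grows, up to constants, by a factor $\log\kappa$ for each frequency occurring once in the cumulant and $\kappa^{(m-1)/2}$ for each frequency occurring $m\ge2$ times. The only exceptions are the cumulants invariant to all Fourier phases, which are not identifiable. For distinct frequencies, the loss is polylogarithmic in $n$ with no restriction on the spectra. For odd orders, the upper bounds also allow nondegenerate correlations between noise coefficients. We apply these results to multi-reference alignment and to projection images with a blank margin.

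## I. Introduction

Noise power spectra are usually estimated for the sake of some other inference. In single-particle cryo-electron microscopy (cryo-EM), they determine the weight that each Fourier coefficient receives in denoising and reconstruction [1], [2]. Andén and Singer [3] observed that the spectrum varies from image to image, and that a small image says little about its own spectrum. They proposed to pool the images through a factor model, in which every spectrum is a combination of a few fixed ones.

This leaves open how much reconstruction depends on such a model. At high noise, the information about a molecule lies in the low-order moments, or equivalently the cumulants, of its clean projections [4]–[8]. The resulting sample complexity theory assumes noise of known covariance. With an arbitrary spectrum for each image, there is one unknown variance for every observed Fourier coefficient. None of these variances can be estimated consistently, and an estimator that weights a coefficient by its own magnitude is in general biased.

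In this work, we find the cost of these unknown variances for every cumulant. Let the Fourier coefficients of the signal be bounded by one. Let those of the noise be independent Gaussians with variances in $[\sigma^2,\kappa\sigma^2]$, where $\sigma,\kappa\ge2$. Consider a cumulant of order $k$ in which frequency $j$ occurs $k_j$ times, and let $40(\kappa\sigma^2)^k\le n\le\sigma^{A}$ for a fixed $A$. If the cumulant is invariant to all Fourier phases, it is not identifiable. Otherwise, the best worst-case ratio of its mean squared error to the minimax error with known spectra is of order
$$
\ell(\kappa)=\prod_{j:\,k_j\ge1}\ell_{k_j}(\kappa),\qquad \ell_1(\kappa)=\log\kappa,\qquad \ell_m(\kappa)=\kappa^{(m-1)/2}\quad(m\ge2). \tag{1}
$$
The constants do not depend on the image size.

At $k$ distinct frequencies, no model of the spectra can therefore improve the minimax error by more than order $(\log\kappa)^k$ in this regime. By comparison, weighting all images equally can lose a factor of order $\kappa^k$. Distinct frequencies suffice for multi-reference alignment of signals with at least six consecutive nonvanishing frequencies, and for all moments of images with a blank margin.

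The closest earlier work concerns the common mean of Gaussians with unknown variances, a problem that goes back to Neyman and Scott [9]. On the real line, not knowing the variances has a polynomial cost [10], [11]. Compton and Valiant [12] showed that in two or more dimensions the cost is only polylogarithmic. Their result needs no noise floor, but it treats $k=1$ and a deterministic signal, so the data are symmetric about the target. That symmetry is lost for a random signal of unknown law. An algorithm for alignment in mixed noise is proposed in [13].

Our estimator borrows two ideas from deconvolution. Symmetric noise cancels from suitable ratios of characteristic functions [14], [15], and the characteristic function of a bounded signal can be fitted near the origin by a polynomial [16]. We show that such a fit, made on dyadic scales, weights the images nearly as well as their true spectra would.

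Section II defines the model and gives the minimax error with known spectra. Section III introduces the estimator and proves (1). Section IV treats alignment and cryo-EM.

## II. Estimation with Known Spectra

We work with discrete Fourier transforms of real signals or images. We keep one frequency from each pair $\pm\xi$, discard the few with $\xi=-\xi$, and number the rest $1,\dots,M$. The data are
$$
y_s=u_s+z_s\in\mathbb C^M,\qquad s=1,\dots,n.
$$
The clean signals $u_s$ are independent, with a common unknown law $\nu$ supported on $\{\max_j|u_j|\le1\}$. The noise vectors $z_s$ are centered Gaussian, independent of each other and of the signals. The spectrum of the $s$th noise vector is $P_{sj}=\mathbb E|z_{sj}|^2$. We treat the array $(P_{sj})$ as fixed. Random spectra independent of the signals are covered by conditioning.

Write $t\cdot y=\sum_j(t_jy_j+\bar t_j\bar y_j)$, which is real.

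**Definition 1.** The noise is *periodic* if the coordinates of each $z_s$ are independent and circularly symmetric. It is *$\gamma$-nondegenerate at order $k$*, where $0<\gamma\le1$, if
$$
\mathbb E(t\cdot z_s)^2\ge2\gamma\sum_jP_{sj}|t_j|^2 \tag{2}
$$
for all $s$ and all $t$ with at most $k$ nonzero coordinates.

A stationary Gaussian field with periodic boundary conditions gives periodic noise, which satisfies (2) with $\gamma=1$. Condition (2) also allows the leakage caused by a finite window. It is preserved under linear combinations of independent fields. It therefore holds in the factor model of [3] with Gaussian sources, for all values of the coefficients, as soon as it holds for each source.

### A. Cumulants

For a multi-index $\alpha=(a,b)\in\mathbb N^M\times\mathbb N^M$, let $u^\alpha=\prod_ju_j^{a_j}\bar u_j^{b_j}$. The cumulants $c_\alpha$ of $\nu$ are defined by
$$
\varphi(t)=\mathbb E\,e^{i\,t\cdot u},\qquad \log\varphi(t)=\sum_{\alpha\ne0}\frac{i^{|\alpha|}}{\alpha!}\,c_\alpha t^\alpha .
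$$
Each $c_\alpha$ equals the moment $\mathbb Eu^\alpha$ plus a polynomial in the moments $\mathbb Eu^\beta$ with $\beta\le\alpha$, $\beta\ne\alpha$.

Fix $\alpha\ne0$. Frequency $j$ occurs $k_j=a_j+b_j$ times in it, and its order is $k=\sum_jk_j$. We call $\alpha$ *balanced* if $a=b$, that is, if $u^\alpha$ is invariant to all phases. We say that it has *distinct frequencies* if every $k_j\le1$. In that case it is unbalanced.

Let the frequencies that occur be $1,\dots,q$, so that $q\le k$. Our estimators ignore the others, and our lower bounds make them uninformative by setting the signal to zero there. Until Section IV we may thus assume $M=q$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k$ and $\gamma$.

### B. A Two-Point Bound

The lower bounds use moment matching, as in [6]. Let $g_P(y)=e^{-|y|^2/P}/(\pi P)$ on $\mathbb C$. For a finitely supported law $G$ on $[1,\infty)$ and an integer $m\ge1$, set
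$$
p_G=\int g_P\,dG,\qquad E_m(y)=\int P^{-1-m/2}e^{-3|y|^2/(4P)}\,dG,\qquad I_m(G)=\int_{\mathbb C}\frac{E_m^2}{p_G}.
$$

**Lemma 1.** *For $0<\varepsilon\le1/2$ there are signal laws $\nu_\pm$ with $|c_\alpha(\nu_+)-c_\alpha(\nu_-)|\ge c\varepsilon$ and the following property. If the noise is periodic and the $P_{sj}\sim G_j$ are independent, then the densities $f_\pm$ of $y_s$ satisfy*
$$
\chi^2(f_+\,\|\,f_-)\le C\varepsilon^2\prod_jI_{k_j}(G_j).
$$

*Proof.* Let $\omega$ be the uniform law on the unit disc. Let $Z_j$ be the component of $u^{a_j}\bar u^{b_j}$ orthogonal in $L^2(\omega)$ to all polynomials in $(u,\bar u)$ of degree less than $k_j$, scaled so that $\sup|Z_j|=1$ on the disc. Put $Z=\prod_jZ_j(u_j)$ and $\nu_\pm=(1\pm\varepsilon\operatorname{Re}Z)\,\omega^{\otimes q}$.

The moments of $\nu_\pm$ with $\beta\le\alpha$, $\beta\neq\alpha$, agree. The integral $\int u^\alpha\bar Z\,d\omega^{\otimes q}$ is positive. The integral $\int u^\alpha Z\,d\omega^{\otimes q}$ equals it if $a=b$, and vanishes by rotation invariance otherwise. This gives the separation of the cumulants.

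We have
$$
f_\pm=\prod_j(\omega*p_{G_j})\pm\varepsilon\operatorname{Re}\prod_j\big((Z_j\omega)*p_{G_j}\big),\qquad f_-\ge\tfrac12\prod_j(\omega*p_{G_j}).
$$
For $P\ge1$, Jensen's inequality gives $\omega*g_P\ge g_P/e$. Taylor's theorem and the orthogonality of $Z_j$ give
$$
|(Z_j\omega)*g_P(y)|\le C\sup_{|u|\le1}|\nabla^{k_j}g_P(y-u)|\le CP^{-1-k_j/2}e^{-3|y|^2/(4P)}.
$$
Substituting these bounds into $\int(f_+-f_-)^2/f_-$ proves the claim. ∎

### C. Individual Whitening

With known spectra, the relevant effective sample size is
$$
W=\sum_{s=1}^n\prod_{j=1}^qP_{sj}^{-k_j}.
$$

**Lemma 2.** *For periodic noise with known spectra $P_{sj}\ge1$, the minimax mean squared error for $c_\alpha$ lies between $c\min(1,1/W)$ and $C\min(1,1/W)$.*

*Proof.* For $\beta\le\alpha$, the complex Hermite polynomial in $y_s$ with leading term $y_s^\beta$ and variances $P_{sj}$ is unbiased for $\mathbb Eu^\beta$. Its second moment is at most $C\prod_jP_{sj}^{k_j}$. Averaging over $s$ with weights proportional to $\prod_jP_{sj}^{-k_j}$ gives variance at most $C/W$. Project these averages onto the unit disc and substitute them into the polynomial expressing $c_\alpha$. That polynomial is Lipschitz on bounded sets, which proves the upper bound.

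For the lower bound, note that $I_m(\delta_P)\le CP^{-m}$. By Lemma 1, the Kullback–Leibler divergence between the two laws of the data is at most $C\varepsilon^2W$. Apply Le Cam's two-point method [17] with $\varepsilon^2=c\min(1,1/W)$. ∎

The weights matter. At distinct frequencies, the plain average of $y_s^\alpha$ is unbiased for $\mathbb Eu^\alpha$. However, if half of the spectra equal $\sigma^2$ and half equal $\kappa\sigma^2$, its variance is of order $\kappa^k/W$.

## III. Estimation with Unknown Spectra

We now withhold the spectra from the estimator. We first state the cost of doing so, then construct an estimator that attains it, and finally prove the lower bounds.

### A. Problem Setup

Let $\sigma,\kappa\ge2$, and suppose it is known only that
$$
\sigma^2\le P_{sj}\le\kappa\sigma^2\qquad\text{for all }s,j. \tag{3}
$$
In view of Lemma 2, we measure the cost of this ignorance by
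$$
\mathcal R=\inf_{\hat c}\ \sup_{\nu,\,(P_{sj})}W\cdot\mathbb E|\hat c-c_\alpha|^2,
$$
where the supremum is over all signal laws and all arrays satisfying (3).

**Theorem 1.** *Let the noise be periodic and satisfy (3).*

*(a) If $\alpha$ is unbalanced and $n\ge40(\kappa\sigma^2)^k$, then $\mathcal R\ge c\,\ell(\kappa)$, with $\ell$ as in (1). If also $n\le\sigma^A$, then $\mathcal R\le C_{k,A}\,\ell(\kappa)$.*

*(b) If $\alpha$ is balanced, then for every $n$ every estimator has worst-case mean squared error at least $c$.*

### B. Characteristic Function Regression

Consider the empirical characteristic function and its mean,
$$
\widehat F(t)=\sum_se^{i\,t\cdot y_s},\qquad F=\mathbb E\widehat F=\varphi\Lambda,\qquad\Lambda(t)=\sum_se^{-\mathbb E(t\cdot z_s)^2/2}.
$$
For periodic noise, let $\Gamma$ be the group of independent phase rotations of $t_1,\dots,t_q$. Otherwise let $\Gamma=\{\pm1\}$. In both cases $\Lambda$ is $\Gamma$-invariant. Writing $f^\Gamma$ for the average of $f$ over $\Gamma$, we obtain near the origin
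$$
F=h\,F^\Gamma,\qquad h=\varphi/\varphi^\Gamma. \tag{4}
$$
The function $h$ does not involve the spectra. If the monomial $t^\alpha$ is not $\Gamma$-invariant, it does not appear in $\log\varphi^\Gamma$, so
$$
c_\alpha=\alpha!\,i^{-k}\,[t^\alpha]\log h, \tag{5}
$$
where $[t^\alpha]$ extracts a Taylor coefficient. We estimate $h$ by regressing $\widehat F$ on $\widehat F^\Gamma$. Signal $s$ contributes to $F$ mainly on a region of volume about $\prod_jP_{sj}^{-1}$, so noisy signals receive little weight without having to be identified.

Let
$$
R=\frac1{6q},\qquad L=\lfloor\log_2\kappa\rfloor+1,\qquad d=k+\Big\lceil\frac{\log n}{\log\sigma}\Big\rceil .
$$
A *scale* is a vector $\rho$ with entries in $\{\sigma^{-2}2^{-l}:0\le l<L\}$. It defines the polydisc $D_\rho=\{t:|t_j|^2\le R^2\rho_j\text{ for all }j\}$. Call the largest of these $\Omega$. The $L$ radii in each coordinate cut $\Omega$ into $L^q$ cells, each a product of discs and annuli. Let $\Pi$ be the orthogonal projection in $L^2(\Omega)$ onto the functions that are polynomials in $(t,\bar t)$ of degree at most $d$ on each cell. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$.

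For a power series $p=\sum_\beta p_\beta t^\beta$, set $|p|_R=\sum_\beta|p_\beta|R^{|\beta|}$. The estimator is
$$
\hat p\in\operatorname*{arg\,min}_{\deg p\le d,\ p(0)=1,\ |p|_R\le3}\big\|\Pi(\widehat F-p\,\widehat F^\Gamma)\big\|,\qquad\hat c=\alpha!\,i^{-k}\,[t^\alpha]\log\hat p, \tag{6}
$$
with ties broken by the least Euclidean norm of the coefficients. This is a convex least-squares problem in at most $(d+1)^{2q}$ unknowns.

**Theorem 2.** *Suppose that either the noise is periodic and $\alpha$ is unbalanced, or the noise is $\gamma$-nondegenerate at order $k$ and $k$ is odd.*

*(a) Under (3), the estimator (6) satisfies*
$$
\mathbb E|\hat c-c_\alpha|^2\le Cd^{10k}\Big(1+\frac{(\log\kappa)^k}{\sigma}\Big)\frac{\ell(\kappa)}W .
$$

*(b) Let $\alpha$ have distinct frequencies, let $n\ge2$, and let the spectra be arbitrary. Add independent periodic noise of variance $4$ to the data, and apply (6) with $\sigma=2$ and $\kappa=n$. Then*
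$$
\mathbb E|\hat c-c_\alpha|^2\le\frac{C(\log n)^{12k}}{\sum_s\prod_j(1+P_{sj})^{-1}}.
$$

*Proof.* Until the last step we assume only that $P_{sj}\ge\sigma^2$. Put $V=\sum_s\prod_jP_{sj}^{-1}$ and $D=(d+1)^{2q}$.

*Step 1: Truncation.* The norm $|\cdot|_R$ is submultiplicative, and $|\varphi-1|_R\le e^{2qR}-1\le1/2$. Averaging over $\Gamma$ only deletes monomials, so $|\varphi^\Gamma-1|_R\le1/2$ as well. Hence $|h|_R\le3$. Since $-1\in\Gamma$, the function $\varphi^\Gamma$ is real, and it lies in $[1/2,1]$ on $\Omega$.

The Taylor polynomial $p^*$ of $h$ of degree $d$ is feasible in (6). On $\Omega$ it satisfies $|p^*|\le3$ and $|h-p^*|\le3\sigma^{-d}\le3/n$. We have $\Lambda\le n$, and (2) gives $\int\Lambda\le CV$. Therefore
$$
\|(h-p^*)F^\Gamma\|^2\le CV. \tag{7}
$$

*Step 2: Fluctuations.* Let $\zeta=\widehat F-F$. By (2), the density of $z_s$, and hence that of $y_s$, is at most $\prod_j(\pi\gamma P_{sj})^{-1}$. For a fixed $g\in L^2(\Omega)$, the inner product $\langle\widehat F,g\rangle$ is the sum of the values of the Fourier transform of $\bar g$ at the independent points $y_s$. Plancherel's theorem then gives
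$$
\mathbb E|\langle\zeta,g\rangle|^2\le CV\|g\|^2. \tag{8}
$$
Averaging over $\Gamma$ is an orthogonal projection of $L^2(\Omega)$, so (8) also holds for $\zeta^\Gamma$.

*Step 3: The least-squares error.* Write $\Delta=\hat p-p^*$ and
$$
\eta=\Pi(\widehat F-p^*\widehat F^\Gamma),\qquad X=\Pi(\Delta F^\Gamma),\qquad Y=\Pi(\Delta\zeta^\Gamma).
$$
By (4), $\eta=\Pi\big((h-p^*)F^\Gamma+\zeta-p^*\zeta^\Gamma\big)$. The vector $X$ lies in the deterministic space $\{\Pi(pF^\Gamma):\deg p\le d\}$, which has dimension at most $D$. Let $\eta_0$ be the projection of $\eta$ onto this space. Summing (8) over orthonormal bases and using (7), we get
$$
\mathbb E\|\eta_0\|^2\le CDV,\qquad\mathbb E\|\eta\|^2\le CDL^qV.
$$
The polynomial $\Delta$ has no constant term and $|\Delta_\beta|\le6R^{-|\beta|}$. Thus
$$
\|Y\|\le6\sum_{0<|\beta|\le d}R^{-|\beta|}\,\|\Pi(t^\beta\zeta^\Gamma)\|.
$$
On $\Omega$ we have $|t^\beta|\le(R/\sigma)^{|\beta|}$, and $\sum_{\beta\ne0}\sigma^{-|\beta|}\le C/\sigma$. Minkowski's inequality and (8) yield $\mathbb E\|Y\|^2\le CDL^qV/\sigma^2$.

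Optimality of $\hat p$ means that $\|\eta-X-Y\|\le\|\eta\|$, so $\|X+Y\|^2\le2\|\eta_0\|\|X\|+2\|\eta\|\|Y\|$. It follows that
$$
\|X\|^2\le16\|\eta_0\|^2+8\|\eta\|\|Y\|+4\|Y\|^2 .
$$
Taking expectations,
$$
\mathbb E\|X\|^2\le CDV(1+L^q/\sigma). \tag{9}
$$

*Step 4: From the fit to its coefficients.* Call signal $s$ *regular* if $P_{sj}\le\kappa\sigma^2$ for all $j$. Each regular signal has a unique scale $\rho$ with $1\le\rho_jP_{sj}<2$ for all $j$. Let $n_\rho$ be the number of regular signals of scale $\rho$. For such a signal and $t\in D_\rho$,
$$
\tfrac12\mathbb E(t\cdot z_s)^2\le2q\sum_jP_{sj}|t_j|^2\le4q^2R^2=\tfrac19 .
$$
Consequently the function $B=\sum_\rho n_\rho1_{D_\rho}$ satisfies $F^\Gamma=\varphi^\Gamma\Lambda\ge B/4$ on $\Omega$. Since $B$ is constant on cells, $B\Delta$ lies in the range of $\Pi$. Hence
$$
\|X\|\,\|B\Delta\|\ge\langle\Delta F^\Gamma,B\Delta\rangle\ge\tfrac14\|B\Delta\|^2,
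$$
and so
$$
16\|X\|^2\ge\|B\Delta\|^2\ge\sum_\rho n_\rho^2\int_{D_\rho}|\Delta|^2. \tag{10}
$$

Next, every polynomial $p$ of degree at most $d$ satisfies
$$
|p_\beta|^2\prod_j\rho_j^{k_j+1}\le Cd^{8k}\int_{D_\rho}|p|^2\qquad\text{for }\beta\le\alpha. \tag{11}
$$
By rescaling, and because $\rho_j\le1$, it suffices to check this for $\rho=(1,\dots,1)$. Inscribe a centered cube of $\mathbb R^{2q}$ in that polydisc. Expansion in Legendre polynomials bounds the supremum of $|p|$ on the cube by $Cd^{2q}$ times its $L^2$ norm. Markov's inequality for polynomials bounds the derivatives of order at most $k$ by $Cd^{2k}$ times this supremum. This proves (11).

Let $S=\sum_\rho n_\rho^2\prod_j\rho_j^{k_j+1}$. By (10) and (11), $|\Delta_\beta|^2\le Cd^{8k}\|X\|^2/S$ for all $\beta\le\alpha$. The hypothesis on $\alpha$ makes (5) valid, and $p^*_\beta=h_\beta$ for $\beta\le\alpha$ because $d\ge k$. The quantity $[t^\alpha]\log p$ is a fixed polynomial in the $p_\beta$ with $\beta\le\alpha$, and these are bounded on the feasible set. Together with (9), this gives
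$$
\mathbb E|\hat c-c_\alpha|^2\le Cd^{10k}(1+L^q/\sigma)\,V/S. \tag{12}
$$

*Step 5: Comparison with known spectra.* Under (3), all signals are regular. The Cauchy–Schwarz inequality gives
$$
W\le\sum_\rho n_\rho\prod_j\rho_j^{k_j}\le\Big(S\sum_\rho\prod_j\rho_j^{k_j-1}\Big)^{1/2},\qquad
V\le\sum_\rho n_\rho\prod_j\rho_j\le\Big(S\sum_\rho\prod_j\rho_j^{1-k_j}\Big)^{1/2}.
$$
In the product of these bounds the powers of $\sigma$ cancel, leaving
$$
\frac{VW}S\le\prod_j\Big(\sum_{l<L}2^{-l(k_j-1)}\sum_{l<L}2^{l(k_j-1)}\Big)^{1/2}\le C\,\ell(\kappa).
$$
With (12), this proves (a).

For (b), the added noise preserves the hypotheses and replaces $P_{sj}$ by $P_{sj}+4\le4(1+P_{sj})$. If $V<2$, the claim holds because $\hat c$ and $c_\alpha$ are bounded. Otherwise the regular signals carry at least half of $V$, since each of the others contributes at most $1/n$. As every $k_j=1$, Cauchy–Schwarz gives $(V/2)^2\le SL^k$. Substitute this into (12) and use $d,L\le C\log n$. ∎

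In the range of Theorem 1(a), we have $d\le k+A+1$ and $\kappa\le\sigma^A$. Theorem 2(a) therefore gives the upper bound claimed there.

### C. Least Favorable Spectra

For the lower bound, we hide a few quiet coefficients among many noisy ones. Two noise levels suffice for a repeated frequency. A frequency that occurs once requires all the dyadic levels.

**Lemma 3.** *For $1\le m\le k$ there is a finitely supported law $G$ on $[\sigma^2,\kappa\sigma^2]$ such that*
$$
I_m(G)+(\kappa\sigma^2)^{-m}\le\frac C{\ell_m(\kappa)}\int P^{-m}\,dG .
$$

*Proof.* Both sides scale as $\sigma^{-2m}$, so we may compute with $\sigma=1$.

For $m\ge2$, put mass $w=\kappa^{-(m+1)/2}<1/2$ at $1$ and the rest at $\kappa$. From $p_G\ge g_\kappa/2$ we obtain $I_m(G)\le C(w^2\kappa+\kappa^{-m})=2C\kappa^{-m}$. On the other hand, $\int P^{-m}dG\ge w=\ell_m(\kappa)\kappa^{-m}$.

For $m=1$, give the level $\kappa2^{-l}$ a mass proportional to $(l+1)2^{-l}$, for $0\le l<L$. The normalizing sum lies in $[1,4]$, so $\int P^{-1}dG\ge cL^2/\kappa$. Consider the shell $\kappa2^{-l-1}<|y|^2\le\kappa2^{-l}$, omitting the lower limit when $l=L-1$. On this shell,
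$$
p_G\ge c\,(l+1)^2/\kappa,\qquad E_1\le C\kappa^{-3/2}(l+1)2^{l/2}.
$$
Its area is at most $\pi\kappa2^{-l}$, so it contributes at most $C/\kappa$ to $I_1(G)$. For $|y|^2>\kappa$, we have $p_G\ge c\,g_\kappa$ and $E_1\le C\kappa^{-3/2}e^{-3|y|^2/(4\kappa)}$, which again contributes at most $C/\kappa$. Thus $I_1(G)\le CL/\kappa$. ∎

*Proof of the lower bound in Theorem 1(a).* Draw all $P_{sj}$ independently, using the law of Lemma 3 with $m=k_j$ at frequency $j$. Let $\overline W=\mathbb EW$, and apply Lemma 1 with $\varepsilon^2=c_0\,\ell(\kappa)/\overline W$.

By Lemma 3 and the assumption on $n$, we have $\overline W\ge c\,\ell(\kappa)$. Hence $\varepsilon\le1/2$ if $c_0$ is small. The two lemmas also bound the Kullback–Leibler divergence between the two laws of the data by $Cc_0$, so we can make their total variation distance at most $1/4$. Under one of $\nu_\pm$, any estimator then has error at least $c\varepsilon$ with probability at least $3/8$.

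The summands of $W$ are independent and at most one, and $\overline W\ge n(\kappa\sigma^2)^{-k}\ge40$. By Chebyshev's inequality, $W\ge\overline W/2$ with probability at least $9/10$. Therefore $\mathbb E\big[W|\hat c-c_\alpha|^2\big]\ge c\,\ell(\kappa)$, where the expectation includes the spectra. The same bound then holds for some fixed array. ∎

Taking $\sigma=2$ and $\kappa$ of order $n^{1/k}$ shows that the exponent $12k$ in Theorem 2(b) cannot be reduced below $k$.

*Proof of Theorem 1(b).* We exchange a factor between the characteristic functions of the signal and of the noise. Here $\alpha=(a,a)$ and $k$ is even. Let $T$ be $-1/4$ times the Laplacian on $\mathbb C$. Consider the probability densities
$$
f(u)\propto(1-|u|^2)_+^{2k+1},\qquad g(P)\propto(P-\sigma^2)_+^{2k+1}(\sigma^2+1-P)_+^{2k+1}.
$$
Just inside the boundaries of their supports, $T^kf$ and $g^{(k)}$ are positive and dominate $|T^lf|$ and $|g^{(l)}|$ for $l<k$. Away from the boundaries, $f$ and $g$ are bounded below. For a small $\delta>0$ depending only on $k$, it follows that
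$$
f+\delta T^kf\ge c|T^lf|,\qquad g+\delta g^{(k)}\ge c|g^{(l)}|\qquad(0\le l\le k).
$$
Define $Q_\varepsilon(r)=\prod_j(1+\delta r_j^k)+\varepsilon\prod_jr_j^{a_j}$. For all sufficiently small $\varepsilon\ge0$, with a threshold depending only on $k$, both
$$
\nu_\varepsilon=Q_\varepsilon(T_1,\dots,T_q)f^{\otimes q}\qquad\text{and}\qquad G_\varepsilon=Q_\varepsilon(\partial_1,\dots,\partial_q)g^{\otimes q}
$$
are probability densities. Fix such an $\varepsilon>0$.

Put $r_j=|t_j|^2$. The operator $T_j$ multiplies the characteristic function of the signal by $r_j$. The characteristic function of the noise is the Laplace transform at $r$ of the law of its spectrum, and $\partial_j$ also multiplies this by $r_j$. Signals from $\nu_\varepsilon$ with spectra from $G_0$ therefore give exactly the same data distribution as signals from $\nu_0$ with spectra from $G_\varepsilon$. The coefficient of $\prod_jr_j^{a_j}$ in $\log(Q_\varepsilon/Q_0)$ is $\varepsilon$, so the two values of $c_\alpha$ differ by at least $\varepsilon$. ∎

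## IV. Applications to Reconstruction

Theorem 1 shows that repeated frequencies are expensive and that balanced cumulants, including the variances of the signal's coefficients, are lost. We now give two settings in which neither is needed.

### A. Multi-Reference Alignment

Let $u_{sj}=e^{ij\theta_s}x_j$ for $1\le j\le M$, where the shifts $\theta_s$ are uniform on the circle [5], [6]. Assume that $M\ge6$ and $1/2\le|x_j|\le1$. Let $\operatorname{dist}$ denote Euclidean distance up to a shift, and set
$$
W_*=\min_{j<l,\ j+l\le M}\ \sum_s\frac1{P_{sj}P_{sl}P_{s,j+l}}.
$$
Constants in this subsection may depend on $M$ and $A$.

**Theorem 3.** *Assume (3) and $40M^2(\kappa\sigma^2)^3\le n\le\sigma^A$. If the noise is $\gamma$-nondegenerate at order $3$, there is an estimator, knowing only $\sigma$ and $\kappa$, with*
$$
\mathbb E\operatorname{dist}(\hat x,x)^2\le C(\log\kappa)^3/W_* .
$$
*If the noise is periodic and $\sigma\ge\sigma_0(\kappa,M)$, every estimator has error at least $c(\log\kappa)^3/W_*$ for some $x$ and some spectra satisfying (3). For periodic noise with known spectra, the error $C/W_*$ is attainable.*

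*Proof.* The coefficients have mean zero, so the bispectrum entries $x_jx_l\bar x_{j+l}$ with $j<l$ are third cumulants at distinct frequencies. We estimate them by Theorem 2(a), or by Lemma 2 if the spectra are known, and take $\hat x$ to be an admissible signal that fits them best. For the upper bounds, it remains to show that these entries determine $x$ with Lipschitz stability. We use frequency marching [18], avoiding the entries with $j=l$.

Suppose the entries of $x$ and $x'$ differ by at most $\varepsilon$, and write $x_j'/x_j=e^{\lambda_j+i\psi_j}$. Up to errors $O(\varepsilon)$,
$$
\lambda_j+\lambda_l+\lambda_{j+l}=0,\qquad\psi_j+\psi_l=\psi_{j+l}\pmod{2\pi}.
$$
The pairs $(1,l)$ give $\lambda_{l+1}=-\lambda_1-\lambda_l$ and $\psi_l=\psi_2+(l-2)\psi_1$ for $l\ge2$. The pair $(2,4)$ then gives $\lambda_2=0$. The pair $(2,3)$ gives $\lambda_1=0$ and $\psi_2=2\psi_1$. Hence $\operatorname{dist}(x,x')=O(\varepsilon)$.

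For the lower bound, draw all $P_{sj}$ independently from the law of Lemma 3 with $m=1$, and divide the data by $\sigma$. The noise density becomes $p=p_G^{\otimes M}$, with $G$ supported on $[1,\kappa]$. Fix an odd $j_0$ with $M/2<j_0\le M$. Let $x_{j_0}=e^{i\psi}$, and let all other coefficients equal one. An observation has density $f_\psi(y)=\mathbb E\,p(y-u/\sigma)$, which is at least $c\,p(y)$ by Jensen's inequality.

Expand $p(y-u/\sigma)$ to third order in $u/\sigma$. The moments of order at most two do not depend on $\psi$. By the choice of $j_0$, every third moment that depends on $\psi$ involves three distinct frequencies. Since $|\nabla p_G|\le CE_1$, these terms contribute at most $C\sigma^{-6}I_1(G)^3$ to the Fisher information $\int(\partial_\psi f_\psi)^2/f_\psi$.

The $\psi$-derivative of the remainder is at most $C\sigma^{-4}H(y)$, where $H(y)=\sup_{|v|\le\sqrt M}|\nabla^4p(y-v)|$. We have $\int H^2/p<\infty$ because $p$ is a finite Gaussian mixture. For $\sigma\ge\sigma_0(\kappa,M)$, Lemma 3 therefore bounds the Fisher information of the whole sample, uniformly in $\psi$, by
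$$
C\,\overline W/(\log\kappa)^3,\qquad\overline W=n\sigma^{-6}\Big(\int P^{-1}dG\Big)^3 .
$$
Compare $\psi=0$ with $\psi=\varepsilon$, where $\varepsilon^2=c_0(\log\kappa)^3/\overline W\le1$. Integrating the Fisher information bounds the Hellinger distance, so for small $c_0$ the two data laws are within $1/4$ in total variation. The two signals are at distance at least $c\varepsilon$. Since $\overline W\ge40M^2$, Chebyshev's inequality and a union bound give $W_*\ge\overline W/2$ with probability at least $9/10$. We conclude as in Theorem 1(a). ∎

### B. Cryo-Electron Microscopy

A particle is normally extracted in a box larger than itself. The blank margin makes its Fourier coefficients redundant, so that all cumulants can be computed from those at distinct frequencies.

**Theorem 4.** *Let the clean images be of size $N\times N$ with $N>2k$. Suppose they vanish on the first $k$ and last $k$ columns and have Fourier coefficients bounded by one. Their law is otherwise arbitrary. Let the noise be periodic with arbitrary unknown spectra, and let $n\ge2$. Then all moments of the clean image of order at most $k$ can be estimated with total mean squared error at most*
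$$
C_{N,k}(\log n)^{12k}\Big/\min_{|J|=k}\sum_s\prod_{j\in J}(1+P_{sj})^{-1},
$$
*where $J$ ranges over sets of retained frequencies.*

*Proof.* Let $u(\xi_1,\xi_2)$ be the full discrete Fourier transform of a clean image. For each $\xi_2$, the margin gives
$$
\sum_{\xi_1}u(\xi_1,\xi_2)\,e^{2\pi i\xi_1l/N}=0
$$
for $2k$ cyclically consecutive values of $l$. This is a Vandermonde system. Any $2k$ or fewer coefficients with a given $\xi_2$ are therefore fixed linear combinations of the others with that $\xi_2$.

Take a joint cumulant of at most $k$ coefficients and treat its arguments one at a time. At each stage, forbid the frequencies $\pm\xi$ of the earlier arguments and all frequencies with $\xi=-\xi$. At most $2k$ frequencies with a given $\xi_2$ are forbidden, so the current argument can be rewritten in terms of permitted ones. By multilinearity, the cumulant becomes a linear combination of cumulants at distinct retained frequencies, with coefficients bounded in terms of $N$ and $k$.

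Apply Theorem 2(b) to each of these. The moments are polynomials in the cumulants, and both the cumulants and their estimates are bounded, so the error bound carries over. ∎

The law of the clean images may include any viewing distribution and any conformational variability. Known, nonzero contrast transfer functions that vary between images are also covered, since dividing by them only changes the spectra.

Suppose, for example, that $n_0$ of the images have spectra at most $\sigma^2$, with $\sigma\ge1$. We are not told which images these are, and the other spectra are arbitrary. The error in Theorem 4 is then at most $C_{N,k}\,\sigma^{2k}(\log n)^{12k}/n_0$. Let the molecule belong to a compact family on which the first $k$ moments are continuous, and suppose that they determine it up to the symmetries of the model. Fitting these moments is then consistent once
$$
\frac{n_0}{\sigma^{2k}(\log n)^{12k}}\longrightarrow\infty .
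$$
When $k-1$ moments do not suffice, order $\sigma^{2k}$ images are needed even in white noise of known variance $\sigma^2$ [7], [8].

## V. Conclusion

For periodic Gaussian noise and sample sizes in the range of Theorem 1, we have found the cost of unknown individual spectra for every cumulant of a bounded signal. Each frequency costs a logarithm of the dynamic range if it occurs once and a power if it is repeated, while balanced cumulants are not identifiable. At distinct frequencies, a convex regression comes within polylogarithmic factors of individual whitening without any model of the spectra.

We have not determined the sharp cost when $n$ is superpolynomial in the noise level, and our bounds for nonperiodic noise cover only odd orders. The constants have not been optimized, and the estimator has not been tested on experimental data.
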